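# Sequential Optimality Conditions for Generalized Nash Equilibrium Problems and the Exact Number of Sequences They Require

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Approximate-KKT (AKKT) condition may fail at a solution of a Generalized Nash Equilibrium Problem (GNEP), although it holds when the constraints have a certain separable form. We consider continuously differentiable games whose constraints are coupled according to a digraph $D$, and we relax AKKT by allowing the players to use $r$ sequences instead of one. We prove that the relaxed condition holds at every solution of every such game if and only if $r$ is at least the dichromatic number of $D$. In particular, AKKT is an optimality condition for this class exactly when $D$ is acyclic. The threshold is not specific to AKKT. Below it, every optimality condition for the class that is determined by first-order data along $r$ sequences, and is inherited by subsequences, says nothing beyond the Fritz John conditions about some player. For infinitely differentiable player convex games, this remains true with derivatives of all orders. We also find the weakest condition on one player's constraints that ensures AKKT at solutions of two-player games. Finally, we give an Augmented Lagrangian scheme whose feasible limit points satisfy the relaxed condition.

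**Key words:** Generalized Nash Equilibrium Problems, Sequential optimality conditions, Fritz John conditions, Dichromatic number, Augmented Lagrangian methods.

## 1 Introduction

We study the Generalized Nash Equilibrium Problem (GNEP) with players $V=\{1,\dots,N\}$, in which player $v$ chooses $x^v\in\mathbb R^{n_v}$ and, facing the strategies $x^{-v}$ of the opponents, solves

$$\min_{x^v} f^v(x^v,x^{-v})\quad s.t.\quad g^v(x^v,x^{-v})\le 0. \tag{1.1}$$

Here $n=n_1+\dots+n_N$, and $f^v:\mathbb R^n\to\mathbb R$ and $g^v:\mathbb R^n\to\mathbb R^{m_v}$ are always of class $C^1$. A point $\bar x$ is feasible if $g^v(\bar x)\le0$ for all $v$. It is a (local) solution if each $\bar x^v$ is a (local) minimizer of (1.1) for $x^{-v}=\bar x^{-v}$. The game is player convex if $f^v$ and the components of $g^v$ are convex in $x^v$. It is jointly convex if, in addition, all players share the same constraints and these are convex in $x$.

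In nonlinear programming, every local minimizer is the limit of a sequence along which the Karush-Kuhn-Tucker (KKT) residual tends to zero [1]. This is the Approximate-KKT (AKKT) condition. It justifies the usual stopping criteria, and it implies KKT under the Cone Continuity Property (CCP) [2]. Its version for games, AKKT-GNEP, asks for one sequence along which the residuals of all players tend to zero. It holds at the feasible limit points of the Augmented Lagrangian methods in [7, 5].

Bueno, Haeser and Rojas discovered that AKKT-GNEP can fail at a solution [5, Example 5.1]. They proved that it holds at every solution if each constraint has the form $a(x^v)b(x^{-v})+c(x^{-v})$ [5, Theorem 5.1], and also at variational equilibria of jointly convex games [5, Theorem 5.3]. They asked for a true sequential optimality condition for GNEPs, together with an Augmented Lagrangian method that generates it. The same failure, and some cases without it, were later found for quasi-equilibrium problems [4]. Further stationarity conditions and convergence results for GNEPs appear in [8], and [11] studies when an equilibrium is a limit of equilibria of penalized games.

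Necessity is easily restored by giving each player a sequence of its own, as in the AKKT-Partial condition of [5]. In this work we determine how many sequences are really needed. To the best of our knowledge, this question has not been considered before.

Let $D$ be a digraph on $V$ without loops, and let $D(v)$ be the set of players $s$ such that $v\to s$ is an arc. We denote by $\mathcal G_0(D)$ the class of games in which $g^v$ depends only on $x^v$ and $x^{D(v)}$. The larger class $\mathcal G(D)$ consists of the games whose constraints can be written, with $C^1$ functions, as

$$g_i^v(x)=a_i^v(x^v,x^{D(v)})\,b_i^v(x^{-v})+c_i^v(x^{-v}). \tag{1.2}$$

In both classes the objectives may depend on all variables. A set of players is *acyclic* if it contains no directed cycle of $D$, cycles of length two included. The *dichromatic number* $\vec\chi(D)$, introduced in [9], is the least number of acyclic sets that cover $V$.

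Our main results are the following.

- AKKT with $r$ sequences is an optimality condition for $\mathcal G(D)$ if and only if $r\ge\vec\chi(D)$ (Theorem 4.1). Theorem 5.1 of [5] is the case in which $D$ has no arcs, and Example 5.1 of [5] is the case of one cycle of length two.
- The same threshold governs all conditions that use first-order data along $r$ sequences and are inherited by subsequences. Such a condition can be necessary on $\mathcal G_0(D)$ and improve on the Fritz John conditions for every player only if $r\ge\vec\chi(D)$ (Theorem 5.1).
- If such a condition, with $r$ fixed, is necessary for all $C^1$ games and passes to independent subgames, then it holds at every Fritz John point (Theorem 5.2).

The last two statements also hold for conditions that use derivatives of all orders, within $C^\infty$ player convex games.

Section 2 collects basic facts. In Section 3 we give a sharp condition under which a player can share a sequence with others. Section 4 treats AKKT with several sequences, and Section 5 treats general sequential conditions. Section 6 contains the Augmented Lagrangian scheme, and Section 7 contains final remarks.

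We write $\|\cdot\|$ for the Euclidean norm, $\operatorname{cl}$ for closure, $\mathbf 1$ for a vector of ones, and $x^S=(x^v)_{v\in S}$ for $S\subset V$. The operations $a_+=\max\{0,a\}$ and $\min$ act componentwise.

## 2 Preliminaries

Fix $\bar x$ and a player $v$ with $g^v(\bar x)\le0$. Let $A^v=\{i: g_i^v(\bar x)=0\}$ and define

$$w^v:=-\nabla_{x^v}f^v(\bar x),\qquad K^v(x):=\Big\{\sum_{i\in A^v}\lambda_i\nabla_{x^v}g_i^v(x):\ \lambda_i\ge0\Big\}.$$

Let $\mathcal N^v$ be the polar of the tangent cone to $X^v:=\{y:g^v(y,\bar x^{-v})\le0\}$ at $\bar x^v$. At a local solution we have $w^v\in\mathcal N^v$.

**Definition 2.1.** *At $\bar x$, player $v$ satisfies*

*(a) KKT, if $w^v\in K^v(\bar x)$;*

*(b) the Fritz John (FJ) conditions, if $\lambda_0\nabla_{x^v}f^v(\bar x)+\sum_{i\in A^v}\lambda_i\nabla_{x^v}g_i^v(\bar x)=0$ for some nonnegative $\lambda_0,\lambda_i$ with sum one;*

*(c) Guignard's constraint qualification, if $\mathcal N^v=K^v(\bar x)$;*

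*(d) CCP-GNEP, if $x^k\to\bar x$ and $\operatorname{dist}(w,K^v(x^k))\to0$ imply $w\in K^v(\bar x)$;*

*(e) quasinormality (QN-GNEP), if there are no nonzero $\lambda\in\mathbb R_+^{A^v}$ and sequence $x^k\to\bar x$ such that $\sum_{i\in A^v}\lambda_i\nabla_{x^v}g_i^v(\bar x)=0$ and $g_i^v(x^k)>0$ for all $k$ whenever $\lambda_i>0$.*

*A feasible point has one of these properties if all players have it.*

The KKT residual of player $v$ is

$$R^v(x):=\inf_{\lambda\in\mathbb R^{m_v}_+}\Big(\Big\|\nabla_{x^v}f^v(x)+\sum_{i=1}^{m_v}\lambda_i\nabla_{x^v}g_i^v(x)\Big\|+\|\min\{\lambda,-g^v(x)\}\|\Big).$$

**Definition 2.2 (AKKT-GNEP [5]).** *A feasible point $\bar x$ satisfies AKKT-GNEP if there is a sequence $x^k\to\bar x$ with $R^v(x^k)\to0$ for all $v\in V$.*

The next three lemmas are standard; see [1, 2, 3]. We prove them in the form needed later.

**Lemma 2.1.** *Let $x^k\to\bar x$. Then $R^v(x^k)\to0$ if and only if $\operatorname{dist}(w^v,K^v(x^k))\to0$.*

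*Proof.* Suppose that $R^v(x^k)\to0$, and take multipliers attaining the infimum within $1/k$. For $i\notin A^v$, the number $-g_i^v(x^k)$ has a positive limit, so the $i$-th multiplier tends to zero. Dropping these terms gives elements of $K^v(x^k)$ that converge to $w^v$. Conversely, given such elements, complete their multipliers with zeros outside $A^v$. For $i\in A^v$, use $|\min\{\lambda_i,-g_i^v(x^k)\}|\le|g_i^v(x^k)|\to0$. □

For $\rho>0$ and $u\in\mathbb R_+^{m_v}$, the Augmented Lagrangian of player $v$ is

$$L^v_\rho(x,u):=f^v(x)+\frac1{2\rho}\|(u+\rho g^v(x))_+\|^2 .$$

**Lemma 2.2.** *Let $\bar x^v$ be a local minimizer of $f^v(\cdot,\bar x^{-v})$ on $X^v$, and fix $u\ge0$. There are points $y_\rho$ such that $y_\rho\to\bar x^v$ and $\nabla_{x^v}L^v_\rho((y_\rho,\bar x^{-v}),u)\to0$ as $\rho\to\infty$.*

*Proof.* We omit the argument $\bar x^{-v}$. Take a closed ball centered at $\bar x^v$ in which $\bar x^v$ is a constrained minimizer, and let $y_\rho$ minimize $L^v_\rho(y,u)+\|y-\bar x^v\|^2$ over this ball. Comparison with $\bar x^v$ gives

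$$f^v(y_\rho)+\frac\rho2\|g^v(y_\rho)_+\|^2+\|y_\rho-\bar x^v\|^2\le f^v(\bar x^v)+\frac{\|u\|^2}{2\rho}.$$

Hence every limit point $y$ belongs to $X^v$ and satisfies $f^v(y)+\|y-\bar x^v\|^2\le f^v(\bar x^v)$, so $y=\bar x^v$. For large $\rho$ the point $y_\rho$ is therefore interior to the ball, and the gradient in question equals $-2(y_\rho-\bar x^v)$. □

We shall use the following result, which goes back to [6]; see [12, Theorem 6.11].

**Theorem 2.1.** *For every $w\in\mathcal N^v$ there is a $C^1$ function on $\mathbb R^{n_v}$ that attains its global minimum over $X^v$ at $\bar x^v$ and has gradient $-w$ there.*

**Lemma 2.3.** *For every $w\in\mathcal N^v$ there is a sequence $y^k\to\bar x^v$ with $\operatorname{dist}(w,K^v(y^k,\bar x^{-v}))\to0$.*

*Proof.* Apply Lemma 2.2 with $u=0$ to the objective given by Theorem 2.1. The multipliers $\rho\, g_i^v(y_\rho,\bar x^{-v})_+$ vanish for $i\notin A^v$ and large $\rho$. □

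## 3 A Constraint Condition for AKKT-GNEP

In this section we ask when one more player can join a group that already shares a sequence. For $S\subset V$, $w\in\mathbb R^{n_v}$ and $\varepsilon>0$, let

$$E_S:=\{x: x^s=\bar x^s\text{ for all }s\notin S\},\qquad U^v(w,\varepsilon):=\{x:\operatorname{dist}(w,K^v(x))<\varepsilon\}.$$

The set $U^v(w,\varepsilon)$ is open, because it is a union of open sets indexed by the multipliers.

**Definition 3.1 (Synchronized set).** *A set $S\subset V$ is synchronized at a feasible point $\bar x$ if there is a sequence $x^k\to\bar x$ in $E_S$ with $R^v(x^k)\to0$ for all $v\in S$.*

This is AKKT-GNEP for the game among the players of $S$, the others being fixed at $\bar x$. The empty set is synchronized. By Lemma 2.1, $S$ is synchronized if and only if

$$\bar x\in\operatorname{cl}\Big(E_S\cap\bigcap_{v\in S}U^v(w^v,\varepsilon)\Big)\quad\text{for all }\varepsilon>0. \tag{3.1}$$

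**Definition 3.2 (Tolerance).** *Player $v$ tolerates $B\subset V\setminus\{v\}$ at $\bar x$ if, for all $w\in\mathcal N^v$ and $\varepsilon>0$, there is a neighborhood $O$ of $\bar x$ such that*

$$O\cap E_B\subset\operatorname{cl}\big(U^v(w,\varepsilon)\cap E_{B\cup\{v\}}\big). \tag{3.2}$$

Tolerance depends only on $g^v$ and $\bar x$. Here are two sufficient conditions.

**Proposition 3.1.** *Player $v$ tolerates $B$ at $\bar x$ in each of the following cases:*

*(a) player $v$ satisfies Guignard's constraint qualification at $\bar x$;*

*(b) each constraint has the form $g_i^v(x)=a_i(x)b_i(x^{-v})+c_i(x^{-v})$ with $C^1$ functions, where $a_i$ does not depend on $x^B$.*

*In particular, every player tolerates the empty set.*

*Proof.* In case (a), $O=U^v(w,\varepsilon)$ is a neighborhood of $\bar x$ and satisfies (3.2).

In case (b), choose $O$ so that $b_i$ keeps its sign on $O$ whenever $b_i(\bar x^{-v})\neq0$. Let $x\in O\cap E_B$. For every $y$ we have $a_i(y,x^{-v})=a_i(y,\bar x^{-v})$. Thus $\nabla_{x^v}g_i^v(y,\bar x^{-v})$ is a nonnegative multiple of $\nabla_{x^v}g_i^v(y,x^{-v})$, and

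$$K^v(y,\bar x^{-v})\subset K^v(y,x^{-v}).$$

Take $y^k$ from Lemma 2.3. For large $k$ the points $(y^k,x^{-v})$ lie in $U^v(w,\varepsilon)\cap E_{B\cup\{v\}}$. They converge to $x$, since $x^v=\bar x^v$. □

The next proof works with two scales: the new player moves so little that the residuals of the others remain small.

**Theorem 3.1.** *Let $\bar x$ be a local solution. If $B$ is synchronized and $v\notin B$ tolerates $B$, then $B\cup\{v\}$ is synchronized.*

*Proof.* Fix $\varepsilon>0$. Since $w^v\in\mathcal N^v$, every sufficiently small open neighborhood $O$ of $\bar x$ satisfies (3.2) with $w=w^v$. By (3.1), the open set

$$O':=O\cap\bigcap_{s\in B}U^s(w^s,\varepsilon)$$

meets $E_B$. By (3.2), it meets the closure of $U^v(w^v,\varepsilon)\cap E_{B\cup\{v\}}$. Being open, it meets that set itself. This proves (3.1) for $B\cup\{v\}$. □

Thus AKKT-GNEP holds at a local solution whenever the players can be ordered so that each tolerates the set of its predecessors. One may also start from a group that is synchronized for another reason, for instance by [5, Theorem 5.3].

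We now show that tolerance is the weakest condition on the constraints of a player that allows it to join all its opponents.

**Theorem 3.2.** *Let $N\ge2$, and fix the dimensions, a player $v$, its constraints $g^v$ and a point $\bar x$ with $g^v(\bar x)\le0$. The following are equivalent:*

*i) player $v$ tolerates $V\setminus\{v\}$ at $\bar x$;*

*ii) AKKT-GNEP holds at $\bar x$ for every choice of the objectives and of the opponents' constraints such that $\bar x$ is a solution and $V\setminus\{v\}$ is synchronized.*

*For $N=2$, the synchronization hypothesis in ii) holds automatically.*

*Proof.* Theorem 3.1 shows that i) implies ii). With $B=\emptyset$, it also gives the last assertion.

Suppose that i) fails, and translate so that $\bar x=0$. There are $w\in\mathcal N^v$, $\varepsilon>0$ and points $z_j\to0$ of $E_{V\setminus\{v\}}$ in the open set

$$\Omega:=\mathbb R^n\setminus\operatorname{cl}U^v(w,\varepsilon).$$

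Lemma 2.3 gives $0\notin\Omega$, so $z_j\ne0$. Take $f^v$ from Theorem 2.1. By Lemma 2.1, a sequence tending to $0$ along which $R^v\to0$ eventually stays outside $\Omega$.

It therefore suffices to construct opponents with three properties: the origin solves their problems, they are synchronized, and every sequence tending to $0$ along which all their residuals tend to zero eventually stays in $\Omega$. In both series below, the terms are bounded $C^1$ functions with bounded gradients. We choose $\alpha_j>0$ so that the series and the series of gradients converge uniformly.

*Case $N\ge3$.* Passing to a subsequence, place the $z_j$ at the centers of disjoint closed balls contained in $\Omega$. Let $\beta_j$ be a smooth function supported in the $j$-th ball with $\nabla\beta_j(z_j)=\mathbf 1$, and let $\beta=\sum_j\alpha_j\beta_j$. Both $\beta$ and $\nabla\beta$ vanish outside $\Omega$. Choose two opponents $s,t$. Give $s$ the problem

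$$\min_{x^s}\ -\langle\mathbf 1,x^s\rangle\quad s.t.\quad\beta(x)\le0,\quad(\|x^s\|^2-\|x^t\|^2)_+^2\le0,$$

and give $t$ the same problem with $s$ and $t$ exchanged. All other opponents have zero objective and no constraints.

At the origin, $s$ and $t$ have feasible set $\{0\}$, so the origin solves their problems. Since $\mathbf 1\in K^s(z_j)$ and $\mathbf 1\in K^t(z_j)$, the opponents are synchronized. For $x\notin\Omega$, at least one of $K^s(x)$ and $K^t(x)$ equals $\{0\}$. Lemma 2.1 then gives the third property.

*Case $N=2$.* Let $v=1$ and $z_j=(0,p_j)$. We may assume that $p_j/\|p_j\|\to c$. The closed convex cone

$$Q:=\{d\in\mathbb R^{n_2}:\langle c,d\rangle\le-\|d\|/2\}$$

contains $-c$ in its interior. As $p_j\to0$, we may pass to a subsequence such that $-p_j$ and $p_{j+1}-p_j$ are interior to $Q$ for all $j$. The sets $C_j:=p_j+Q$ are then decreasing and contain $0$. Choose $\eta_j>0$ such that

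$$\|x^1\|\le\eta_j,\ \ \|x^2-p_j\|\le\eta_j\quad\Longrightarrow\quad x\in\Omega, \tag{3.3}$$

and, for $j\ge2$, such that $Q$ contains the ball of radius $\eta_j$ centered at $p_j-p_{j-1}$. The sets $H_j:=\{y:0<\operatorname{dist}(y,C_j)<\eta_j\}$ are pairwise disjoint, because $H_j\cap C_j=\emptyset$ and $H_j\subset C_{j-1}$ for $j\ge2$.

Let $\sigma$ be a nondecreasing $C^1$ function that vanishes exactly on $(-\infty,0]$ and equals $1$ on $[1,\infty)$. Give player 2 the objective $-\langle c,x^2\rangle$ and the single constraint

$$g^2(x):=\sum_j\alpha_j\Big(1-\sigma\big(\|x^1\|^2/\eta_j^2\big)\Big)\,\sigma\big(\operatorname{dist}(x^2,C_j)^2/\eta_j^2\big)\le0 .$$

Recall that $\operatorname{dist}(\cdot,C_j)^2$ has the continuous gradient $2(y-\pi_j(y))$, where $\pi_j$ is the projection onto $C_j$. For $x^1=0$ the feasible set is $\bigcap_jC_j$, which contains $0$ and lies in $Q$. Hence the origin solves the problem of player 2, and $\{2\}$ is synchronized.

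Suppose that $c'\in K^2(x)$ and $\|c'-c\|<1/2$. Then $\nabla_{x^2}g^2(x)\neq0$. So $x^2\in H_j$ for exactly one $j$, we have $\|x^1\|<\eta_j$, and $c'$ is a positive multiple of $x^2-\pi_j(x^2)$. The vector $d=\pi_j(x^2)-p_j$ is the projection of $x^2-p_j$ onto the cone $Q$, whence $\langle c',d\rangle=0$. If $d\neq0$, we would have

$$\langle c',d\rangle<\langle c,d\rangle+\|d\|/2\le0 .$$

Thus $d=0$ and $\|x^2-p_j\|<\eta_j$. By (3.3), $U^2(c,1/2)\subset\Omega$, and Lemma 2.1 gives the third property. □

## 4 Approximate-KKT Conditions with Several Sequences

**Definition 4.1 ($r$-AKKT).** *Let $r\ge1$. A feasible point $\bar x$ satisfies $r$-AKKT if there are $r$ sequences $\{x^k_{[1]}\},\dots,\{x^k_{[r]}\}$ in $\mathbb R^n$, all converging to $\bar x$, such that*

$$\lim_{k\to\infty}\ \max_{v\in V}\ \min_{1\le j\le r}R^v(x^k_{[j]})=0 .$$

For $r=1$ this is AKKT-GNEP. The condition becomes weaker as $r$ grows.

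**Theorem 4.1.** *For every digraph $D$ on $V$ and every $r\ge1$, the following are equivalent:*

*i) $r\ge\vec\chi(D)$;*

*ii) every local solution of every game in $\mathcal G(D)$ satisfies $r$-AKKT;*

*iii) $r$-AKKT holds at every solution of every game in $\mathcal G_0(D)$ in which each player has a linear objective and one convex quadratic constraint.*

*Here the dimensions $n_v$ are arbitrary. In particular, AKKT-GNEP is an optimality condition for $\mathcal G(D)$ if and only if $D$ has no directed cycle.*

*Proof.* Assume i), and let $\bar x$ be a local solution of a game in $\mathcal G(D)$. Cover $V$ by $r$ acyclic sets. Each of them can be ordered as $v_1,\dots,v_p$ with all its arcs pointing from earlier to later players, that is,

$$D(v_l)\cap\{v_1,\dots,v_{l-1}\}=\emptyset,\qquad l=1,\dots,p. \tag{4.1}$$

By Proposition 3.1(b), $v_l$ tolerates $\{v_1,\dots,v_{l-1}\}$. Repeated use of Theorem 3.1 shows that each of the $r$ sets is synchronized. This proves ii), which contains iii).

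Assume iii). Give player $v$ one real variable $x_C^v$ for each directed cycle $C$ through $v$. To ensure $n_v\ge1$, add a variable that appears in no function. Let $s(C,v)$ be the successor of $v$ on $C$, and set

$$f^v(x)=\sum_{C\ni v}x^v_C,\qquad g^v(x)=\frac12\sum_{C\ni v}\big(x_C^v-x_C^{s(C,v)}\big)^2. \tag{4.2}$$

This game belongs to $\mathcal G_0(D)$, and the origin is a solution. The component of $\nabla_{x^v}f^v(x)+\lambda\nabla_{x^v}g^v(x)$ indexed by $C$ is $1+\lambda(x^v_C-x_C^{s(C,v)})$. Hence, for $\lambda\ge0$,

$$\|\nabla_{x^v}f^v(x)+\lambda\nabla_{x^v}g^v(x)\|<1\quad\Longrightarrow\quad x_C^v<x_C^{s(C,v)}\ \text{ for all }C\ni v. \tag{4.3}$$

These strict inequalities cannot hold all around a cycle. So $\{v:R^v(x)<1\}$ is acyclic for every $x\in\mathbb R^n$. By $r$-AKKT at the origin, $r$ sets of this form cover $V$, which proves i). □

**Remark 4.1.** At a given local solution, the players that satisfy Guignard's constraint qualification may be deleted from $D$ before covering it by acyclic sets. By Proposition 3.1(a), they can be appended afterwards to any of the groups.

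Every game belongs to $\mathcal G_0(D)$ for the complete digraph, whose dichromatic number is $N$. This worst case occurs even with one shared convex constraint.

**Example 4.1 (A jointly convex game that needs $N$ sequences).** *Let $N\ge2$. Player $v$ controls variables $x^v_s$, $s\ne v$, and minimizes their sum subject to*

$$\frac12\sum_{s<t}(x^s_t-x^t_s)^2\le0 .$$

*Every feasible point is a solution, since the opponents' strategies determine $x^v$. As in (4.3), $R^v(x)<1$ forces $x^v_s<x^s_v$ for all $s\neq v$. Thus at most one player has residual below $1$ at any point, and no solution satisfies $(N-1)$-AKKT. For $N=2$ this is [5, Example 5.1].*

Using more sequences does not change the constraint qualification needed to reach KKT.

**Theorem 4.2.** *Let $r\ge1$ and let $\bar x$ be feasible. Then $r$-AKKT implies KKT at $\bar x$ for all objective functions if and only if CCP-GNEP holds at $\bar x$.*

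*Proof.* Under $r$-AKKT, each player $v$ has a sequence converging to $\bar x$ along which $R^v\to0$. Lemma 2.1 and CCP-GNEP then give $w^v\in K^v(\bar x)$. Conversely, if $r$-AKKT implies KKT for all objectives, then so does AKKT-GNEP. By [5, Theorem 5.4], the latter property is equivalent to CCP-GNEP. □

## 5 General Sequential Conditions for GNEPs

Theorem 4.1 leaves open whether a different residual could manage with fewer sequences. We show that it cannot, in either of two settings:

- **(I)** The games are all $C^1$ games, and $J(x)$ lists the point $x$ and the values and full gradients of all $f^v$ and $g_i^v$ at $x$.
- **(II)** The games are all $C^\infty$ player convex games, and $J(x)$ lists the point $x$ and the values and partial derivatives of all orders of all $f^v$ and $g_i^v$ at $x$.

The entries of $J(x)$ are labelled by player and by constraint. One setting is fixed throughout the section.

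**Definition 5.1 ($r$-point condition).** *An $r$-point condition is a property of sequences of $(r+1)$-tuples of such lists that is inherited by subsequences. It holds at a feasible point $\bar x$ of a game if there are sequences $x^k_{[j]}\to\bar x$, $j=1,\dots,r$, such that*

$$\big\{\big(J(\bar x),J(x^k_{[1]}),\dots,J(x^k_{[r]})\big)\big\}_{k\in\mathbb N}$$

*has the property.*

The property sees the game only through these data. It need not be continuous or computable, and it may combine the data of different players. It may also assert the existence of multiplier sequences with sign or complementarity requirements. Both FJ and $r$-AKKT are $r$-point conditions.

It is a familiar idea that a higher-order perturbation can turn an FJ point into a minimizer. We confine these perturbations to regions that cannot overlap along a directed cycle. Given $D$ and $\bar x$, let

$$W_v:=\Big\{x:\ \|x^v-\bar x^v\|^2>\sum_{s\in D(v)}\|x^s-\bar x^s\|^2\Big\}.$$

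If $x\in W_v$ and $s\in D(v)$, then $\|x^v-\bar x^v\|>\|x^s-\bar x^s\|$. Therefore

$$\{v:x\in W_v\}\ \text{ is acyclic for every }x\in\mathbb R^n. \tag{5.1}$$

Note also that $\bar x\notin W_v$.

**Lemma 5.1.** *Suppose that player $v$ satisfies FJ at $\bar x$. There is a function $e^v$ of $(x^v,x^{D(v)})$ such that:*

*(a) $e^v$ is $C^1$ in setting (I), and is $C^\infty$ and convex in $x^v$ in setting (II);*

*(b) outside $W_v$, the function $e^v$ vanishes together with all its derivatives of the orders recorded in $J$;*

*(c) if $e^v$ is added to $f^v$ and to every $g_i^v$, then $\bar x^v$ is a global minimizer of the resulting problem (1.1) for $x^{-v}=\bar x^{-v}$.*

*Proof.* Translate so that $\bar x=0$, and write $y=x^v$ and $z=x^{D(v)}$, with $\|z\|=0$ if $D(v)$ is empty. Using the FJ multipliers, define

$$\ell(y):=\lambda_0\big(f^v(y,0)-f^v(0)\big)+\sum_{i\in A^v}\lambda_ig_i^v(y,0).$$

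Then $\ell(0)=0$ and $\nabla\ell(0)=0$. We construct $e^v$ satisfying (a), (b) and

$$\ell(y)+e^v(y,0)>0\quad\text{for all }y\ne0. \tag{5.2}$$

This gives (c). Indeed, by (b) the origin remains feasible and keeps its objective value. Suppose that $y$ is feasible for the new problem and has objective value at most $f^v(0)$. The multipliers sum to one, so $\ell(y)+e^v(y,0)\le0$, and hence $y=0$.

In setting (II), $\ell$ is convex, so $\ell\ge0$. The function $\psi(t)=\int_0^{t_+}\exp(-1/s)\,ds$ is $C^\infty$, convex and nondecreasing. It is positive for $t>0$ and vanishes with all its derivatives for $t\le0$. Thus $e^v(y,z)=\psi(\|y\|^2-\|z\|^2)$ has the required properties.

In setting (I), let $h(y)=\|y\|^2-\ell(y)$, so that $h(0)=0$ and $\nabla h(0)=0$. Put $e^v(0,z)=0$ and

$$e^v(y,z)=h(y)\theta(y,z),\qquad\theta(y,z)=\Big(1-\frac{\|z\|^2}{\|y\|^2}\Big)_+^2\qquad(y\neq0).$$

For $y\ne0$, the function $\theta$ is $C^1$, takes values in $[0,1]$, and vanishes with its gradient when $\|z\|\ge\|y\|$. Direct differentiation gives $\|\nabla\theta\|\le8/\|y\|$. Consequently,

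$$|e^v(y,z)|\le|h(y)|=o(\|y\|),\qquad\|\nabla e^v(y,z)\|\le\|\nabla h(y)\|+8\frac{|h(y)|}{\|y\|}\to0$$

as $y\to0$, uniformly in $z$. So $e^v$ is $C^1$ everywhere, with zero gradient where $y=0$. This proves (a) and (b). Finally, $\ell(y)+e^v(y,0)=\|y\|^2$, which is (5.2). □

Let $\bar x$ be an FJ point of a game $G$. For $S\subset V$, let $G_S$ be the game obtained by applying the perturbation of Lemma 5.1 to the players in $S$. It belongs to the same setting as $G$, and it lies in $\mathcal G_0(D)$ if $G$ does. The point $\bar x$ is feasible for every $G_S$ and is a solution of $G_V$.

**Lemma 5.2.** *If an $r$-point condition holds at $\bar x$ for $G_V$, then it holds at $\bar x$ for some $G_S$, where $S$ is a union of $r$ acyclic sets.*

*Proof.* Take sequences as in Definition 5.1 for $G_V$. Pass to a subsequence on which each set $S_j=\{v:x^k_{[j]}\in W_v\}$ is independent of $k$. These sets are acyclic by (5.1). Let $S$ be their union. If $v\notin S$, then neither $\bar x$ nor any $x^k_{[j]}$ lies in $W_v$. By Lemma 5.1(b), the games $G_S$ and $G_V$ have the same lists $J$ at all these points. □

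Fix $D$, dimensions $n_1,\dots,n_N\ge1$ and a point $\bar x$. Let $\mathcal C$ be the class of games of the chosen setting that have these dimensions and belong to $\mathcal G_0(D)$.

**Definition 5.2.** *A condition improves on FJ for player $v$ if there is a pair $(f^v,g^v)$, allowed in $\mathcal C$, with two properties. First, $g^v(\bar x)\le0$ and player $v$ satisfies FJ at $\bar x$. Second, the condition fails at $\bar x$ for every game of $\mathcal C$ in which player $v$ has this pair.*

This asks for very little, since a single pair suffices. It is met by any condition that forces KKT for a player whose constraints are affine: take $f^v(x)=x^v_1$ and $g^v\equiv0$.

**Theorem 5.1.** *There is an $r$-point condition that holds at every solution of every game in $\mathcal C$ and improves on FJ for every player if and only if $r\ge\vec\chi(D)$.*

*Proof.* If $r\ge\vec\chi(D)$, then $r$-AKKT is necessary by Theorem 4.1. It improves on FJ for each $v$, because $f^v(x)=x_1^v$ and $g^v\equiv0$ give $R^v\equiv1$.

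Conversely, suppose that such a condition exists. Give each player a pair as in Definition 5.2. This defines a game $G\in\mathcal C$ for which $\bar x$ is an FJ point. Since $\bar x$ solves $G_V\in\mathcal C$, the condition holds at $\bar x$ for $G_V$. By Lemma 5.2, it holds for some $G_S\in\mathcal C$, where $S$ is a union of $r$ acyclic sets. A player outside $S$ would have its original pair in $G_S$, contradicting Definition 5.2. Hence $S=V$ and $\vec\chi(D)\le r$. □

When the number of players is unrestricted, more can be said. Call a condition *hereditary* if it passes to independent subgames in the following sense. Whenever it holds at $\bar x$, and the functions of the players in a nonempty set $T$ depend only on $x^T$, it holds at $\bar x^T$ for the game formed by these players. Both FJ and $r$-AKKT are hereditary.

**Theorem 5.2.** *Fix $r\ge1$. If a hereditary $r$-point condition holds at every solution of every game of the chosen setting, then it holds at every FJ point of every such game. Thus FJ is the strongest optimality condition of this kind.*

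*Proof.* Let $\hat x$ be an FJ point of a game $\hat G$. Form a game $G$ from $r+1$ independent copies of $\hat G$. Then $\bar x=(\hat x,\dots,\hat x)$ is an FJ point of $G$. Let $D$ be the complete digraph on the set $V$ of players of $G$. Its acyclic sets have at most one element.

The condition holds at the solution $\bar x$ of $G_V$. By Lemma 5.2, it holds for some $G_S$ with $|S|\le r$. One of the $r+1$ copies contains no player of $S$. That copy is unperturbed and is an independent subgame of $G_S$. By heredity, the condition holds at $\hat x$ for $\hat G$. □

**Corollary 5.1.** *No condition as in Theorem 5.2 implies KKT under CCP-GNEP or QN-GNEP, even when all functions are linear.*

*Proof.* Consider the one-player problem of minimizing $x_1$ subject to $x_2\le0$ and $-x_2\le0$. The origin satisfies FJ and both constraint qualifications, but not KKT. □

This contrasts with nonlinear programming, where one sequence suffices for a necessary condition that implies KKT under CCP.

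## 6 Algorithm and Convergence

We adapt the method of [7, 5], with all constraints penalized, so that it generates $r$-AKKT sequences. Partition $V$ into groups $S_1,\dots,S_r$, and let $j(v)$ be the index of the group containing $v$. Each group keeps its own copy of the full vector of strategies. Such copies are common in distributed equilibrium seeking [10], where they compensate for missing information. Here they keep solutions from being excluded. As in [3], penalty parameters may be increased by more than the mandatory amount.

**Algorithm AL-$r$**

**Step 0)** Choose $u^{\max}\ge0$, $\tau\in(0,1)$, $\gamma>1$, positive numbers $\varepsilon_k\to0$, and $\hat\rho^{1,v}>0$ for $v\in V$. Set $k=1$.

**Step 1)** For each $v$, choose $u^{k,v}\in[0,u^{\max}]^{m_v}$.

**Step 2)** Find $\rho^{k,v}\ge\hat\rho^{k,v}$ and points $x^k_{[1]},\dots,x^k_{[r]}\in\mathbb R^n$ such that, for all $j$ and $v$,

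$$\|x^k_{[j]}-x^k_{[1]}\|\le\varepsilon_k,\qquad\big\|\nabla_{x^v}L^v_{\rho^{k,v}}(x^k_{[j(v)]},u^{k,v})\big\|\le\varepsilon_k .$$

**Step 3)** For each $v$, set

$$\lambda^{k,v}=\big(u^{k,v}+\rho^{k,v}g^v(x^k_{[j(v)]})\big)_+,\qquad\delta^{k,v}=\big\|\min\{\lambda^{k,v},-g^v(x^k_{[j(v)]})\}\big\|.$$

**Step 4)** For each $v$, set $\hat\rho^{k+1,v}=\rho^{k,v}$ if $k=1$ or $\delta^{k,v}\le\tau\delta^{k-1,v}$, and $\hat\rho^{k+1,v}=\gamma\rho^{k,v}$ otherwise. Increase $k$ by one and return to Step 1.

The guarantees of [5, Corollary 6.1 and Theorem 6.3] carry over, with essentially the same arguments.

**Theorem 6.1.** *Suppose that Algorithm AL-$r$ generates an infinite sequence and that $x^k_{[1]}$ converges to a feasible point $\bar x$ along an infinite set $\mathcal K\subset\mathbb N$. Then $\bar x$ satisfies $r$-AKKT. It is a KKT point if it satisfies CCP-GNEP or QN-GNEP. Under QN-GNEP, the sequences $\{\lambda^{k,v}\}_{k\in\mathcal K}$ are bounded.*

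*Proof.* All limits are along $\mathcal K$. By Step 2, all copies converge to $\bar x$. Fix $v$ and put $z^k=x^k_{[j(v)]}$. Step 2 gives

$$\Big\|\nabla_{x^v}f^v(z^k)+\sum_i\lambda_i^{k,v}\nabla_{x^v}g_i^v(z^k)\Big\|\le\varepsilon_k, \tag{6.1}$$

so $R^v(z^k)\le\varepsilon_k+\delta^{k,v}$.

If the nondecreasing sequence $\rho^{k,v}$ is bounded, the test in Step 4 eventually always holds, and $\delta^{k,v}\to0$. Otherwise, $\lambda_i^{k,v}=0$ for $i\notin A^v$ and large $k$. Then $\delta^{k,v}\le\sum_{i\in A^v}|g_i^v(z^k)|\to0$. This proves $r$-AKKT, and Theorem 4.2 covers the case of CCP-GNEP.

Assume QN-GNEP, and suppose that $\|\lambda^{k,v}\|\to\infty$ and $\lambda^{k,v}/\|\lambda^{k,v}\|\to\lambda$ along a subsequence. By (6.1), $\sum_i\lambda_i\nabla_{x^v}g_i^v(\bar x)=0$. If $\lambda_i>0$, then eventually $\lambda_i^{k,v}>u^{\max}$, so $g_i^v(z^k)>0$ and $i\in A^v$. This contradicts QN-GNEP. The multipliers are therefore bounded. Taking a limit point in (6.1) and in $\delta^{k,v}\to0$ gives KKT. □

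The next result determines the partitions for which no solution is excluded.

**Theorem 6.2.** *Let $D$ be a digraph on $V$.*

*(a) Suppose that all groups $S_j$ are acyclic, and let $\bar x$ be a local solution of a game in $\mathcal G_0(D)$. At every iteration, whatever the previous choices, Step 2 has a solution with $\|x^k_{[j]}-\bar x\|\le\varepsilon_k/2$ for all $j$. In particular, every local solution is the limit of some run of the algorithm.*

*(b) If some group contains a directed cycle, then for the game (4.2), which belongs to $\mathcal G_0(D)$ and has a solution, Step 2 has no solution once $\varepsilon_k<1$.*

*Proof.* Part (b) follows from (4.3). For (a), fix $k$. Choose an open ball $O$ centered at $\bar x$, of radius at most $\varepsilon_k/2$, such that

$$\|\nabla_{x^v}f^v(x)-\nabla_{x^v}f^v(x')\|<\varepsilon_k/2\quad\text{for all }x,x'\in O\text{ and }v\in V. \tag{6.2}$$

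Order $S_j=\{v_1,\dots,v_p\}$ as in (4.1). Starting with $z_0=\bar x$, we construct points $z_l\in O\cap E_{\{v_1,\dots,v_l\}}$ and parameters $\rho^{k,v_l}\ge\hat\rho^{k,v_l}$ such that

$$\|\nabla_{x^s}L^s_{\rho^{k,s}}(z_l,u^{k,s})\|<\varepsilon_k\quad\text{for }s=v_1,\dots,v_l. \tag{6.3}$$

Let $z=z_{l-1}$ and $v=v_l$. Then $z^v=\bar x^v$, and (4.1) gives $g^v(\cdot,z^{-v})=g^v(\cdot,\bar x^{-v})$. Take $y_\rho$ from Lemma 2.2 with $u=u^{k,v}$. As $\rho\to\infty$, the point $(y_\rho,z^{-v})$ converges to $z$. For large $\rho$ it therefore lies in $O$ and, by continuity, satisfies the strict inequalities (6.3) for $v_1,\dots,v_{l-1}$.

The gradients $\nabla_{x^v}L^v_\rho$ at $(y_\rho,z^{-v})$ and at $(y_\rho,\bar x^{-v})$ differ only in their objective terms. By (6.2) and Lemma 2.2, inequality (6.3) also holds for $v$ when $\rho$ is large. Choose such a $\rho\ge\hat\rho^{k,v}$, and set $\rho^{k,v}=\rho$ and $z_l=(y_\rho,z^{-v})$.

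Finally, set $x^k_{[j]}=z_p$ for each group. All these points lie in $O$, so they satisfy Step 2. □

Theorem 6.2(a) shows that the subproblems are solvable near each local solution. It does not supply a procedure for solving them.

## 7 Conclusions

For games whose constraints are coupled according to a digraph, we have shown that the dichromatic number is exactly the number of sequences needed for AKKT to be an optimality condition. The separable class and the counterexample of [5] are two instances of this result.

The request in [5] for a true sequential optimality condition thus has a two-sided answer on $\mathcal G_0(D)$. With $\vec\chi(D)$ sequences, there is a necessary condition that implies KKT under CCP-GNEP and is generated by an Augmented Lagrangian scheme that excludes no local solution. With fewer sequences, no necessary condition in the sense of Definition 5.1 improves on Fritz John for every player.

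Two questions remain. The perturbations in Section 5 are not analytic. For polynomial games, the lower bound is therefore proved for $r$-AKKT but not for arbitrary $r$-point conditions. Also, the threshold is a worst case over a class, and a particular game may need fewer sequences. It would be useful to have an algorithm that starts with one group and splits it only when necessary.
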